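# Unequal Relaxations Can Destroy Strong Convergence of the Cyclic Douglas–Rachford Method on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nandal, Chugh and Postolache made the cyclic Douglas–Rachford method strongly convergent by adding an anchoring step whose weights tend to zero and have a divergent sum. They allowed each factor of the method its own relaxation parameter. For constant parameters in $(0,1)$ and boundedly regular convex sets with a common point, we determine when the divergence condition can be dropped. If the parameters are not all equal, then for every summable sequence of weights, including the zero sequence, we construct compact convex sets in $\ell^2$ and a starting point whose iterates converge weakly but not strongly. The sets meet in one point and satisfy, on bounded sets, a Hölder error bound with every exponent below one. The example is sharp in two respects. With summable weights, strong convergence holds for all boundedly regular sets if the parameters are equal, and for all parameters if the error bound holds with exponent one.

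**Keywords:** cyclic Douglas–Rachford method; convex feasibility problem; strong convergence; relaxation parameter; bounded regularity; counterexample

## 1. Introduction

Many iterative methods for the convex feasibility problem (CFP) are fixed point iterations built from projections and reflections. In a Hilbert space they usually converge weakly, and one would like to know what must be added to obtain convergence in norm. For cyclic projections the answer is classical. Hundal [1] showed that strong convergence can fail (see also [2]). It holds when the sets are boundedly regular, for instance when one of them is compact, and this remains true if each projection has its own relaxation parameter [3]. Douglas–Rachford (DR) methods [4] are harder to treat by regularity of the sets, because their iterates need not lie in the sets (see [5]). Failure of strong convergence for the two-operator DR method was shown by Bùi and Combettes [6] and, for normal cones, by Bùi, Luo and Wang [7].

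In 2014, Borwein and Tam [8] introduced the cyclic DR method. They proved weak convergence for intersecting closed convex sets, and strong convergence for affine subspaces. When started in the first set, their method coincides with cyclic projections, so it inherits Hundal's example [9]. No counterexample obtained in this way can be boundedly regular. Further strong convergence theorems assume regularity of the DR operators themselves and of their fixed point sets [10], or an interior point of the intersection [11].

In 2019, Nandal, Chugh and Postolache [12] considered closed convex sets $C_1,\dots,C_m$ with a common point and the scheme

$$
x_{n+1}=T_m^n\cdots T_1^n\big((1-\alpha_n)x_n\big),\qquad T_i^n=(1-\gamma_n^i)I+\gamma_n^iR_{C_{i+1}}R_{C_i}, \tag{1}
$$

where $R_{C_i}$ is the reflection in $C_i$, $C_{m+1}=C_1$, and

$$
0<\inf_{n,i}\gamma_n^i\le \sup_{n,i}\gamma_n^i<1. \tag{2}
$$

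They proved strong convergence when $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The method of Borwein and Tam is the case $\alpha_n=0$, $\gamma_n^i=1/2$.

By analogy with cyclic projections, one might expect the condition $\sum\alpha_n=\infty$ to be unnecessary for compact sets. Our main result shows that it is necessary for every choice of constant relaxation parameters that are not all equal, however close they are. It remains necessary for compact sets satisfying Hölder error bounds with all exponents below one. We then prove that no boundedly regular counterexample exists for equal parameters, and that no boundedly linearly regular counterexample exists for any parameters satisfying (2).

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $m\ge2$, and $C_1,\dots,C_m$ are closed convex sets with $C=\bigcap_iC_i\ne\emptyset$. We always assume (2) and $\alpha_n\in[0,1)$. We write $d(x,F)$ for the distance from $x$ to $F$, and $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex set $F$ is characterized as follows: for $p\in F$,

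$$
P_F(p+v)=p\iff \langle v,y\rangle\le\langle v,p\rangle\quad\forall y\in F. \tag{3}
$$

The reflection $R_F=2P_F-I$ is nonexpansive. For two such sets $F,G$,

$$
\big((1-\gamma)I+\gamma R_GR_F\big)x=x-2\gamma\,(P_Fx-P_GR_Fx). \tag{4}
$$

A composition of averaged mappings is averaged, and the iterates of an averaged mapping with a fixed point converge weakly [13].

**Definition 1.** *Put $\Delta(x)=\max_i d(x,C_i)$. The family $\{C_i\}$ is called*

1. *boundedly regular if $\Delta(z_n)\to0$ implies $d(z_n,C)\to0$ for every bounded sequence $\{z_n\}$;*
2. *boundedly Hölder regular with exponent $\rho\in(0,1]$ if on each bounded set $d(\cdot,C)$ is at most a constant multiple of $\Delta(\cdot)^\rho$;*
3. *boundedly linearly regular if the preceding property holds with $\rho=1$.*

The last two properties imply the first, and so does compactness of one of the sets [3]. We need four lemmas.

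**Lemma 1** ([12], Theorem 3)**.** *If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then the sequence (1) converges strongly to a point $x^*$ with $P_{C_i}x^*\in C$ for all $i$.*

**Lemma 2** (Hardy's inequality; [14])**.** *For nonnegative numbers $\omega_k$,*

$$
\sum_{n\ge1}\Big(\frac1n\sum_{k=0}^{n-1}\omega_k\Big)^2\le4\sum_{k\ge0}\omega_k^2 .
$$

The next lemma is the usual argument for summable errors (see [15]).

**Lemma 3.** *Suppose that $\sum\alpha_n<\infty$. Let $\{x_n^{[N]}\}_{n\ge N}$ be obtained from (1) by starting at $x_N$ at time $N$ and replacing the weights by zero. Then $\{x_n\}$ is bounded and*

$$
\lim_{N\to\infty}\ \sup_{n\ge N}\|x_n-x_n^{[N]}\|=0 .
$$

*In particular, if all the sequences $\{x_n^{[N]}\}$ converge weakly (strongly), then so does $\{x_n\}$.*

**Proof.** For $c\in C$ we have $\|x_{n+1}-c\|\le(1-\alpha_n)\|x_n-c\|+\alpha_n\|c\|$, which gives boundedness. Nonexpansiveness gives $\|x_n-x_n^{[N]}\|\le\sum_{k\ge N}\alpha_k\|x_k\|$. Hence the weak or strong Cauchy property passes to $\{x_n\}$. □

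Finally, we need a sequence that moves ever more slowly from each vector of the standard basis $\{f_l\}$ of $\ell^2$ to the next. Such spirals underlie the examples in [1,2,16]. We use an explicit polygonal version.

Fix $\lambda\in(0,2)$ and a large integer $l_0$. For an integer $j\ge l_0^3$, define $l=l(j)$ by $l^3\le j<(l+1)^3$, and put

$$
\beta_l=\frac{\pi}{2((l+1)^3-l^3)},\qquad \varphi_j=(j+1-l^3)\beta_l,\qquad \varepsilon_j=4^{-j^2},\qquad r_j=\frac{\varepsilon_{j+1}}{\varepsilon_j}=4^{-2j-1},
$$

$$
u_j=\cos(\varphi_j-\beta_l)f_l+\sin(\varphi_j-\beta_l)f_{l+1},\qquad h_j=\sin\varphi_j\,f_l-\cos\varphi_j\,f_{l+1},\qquad g_j=\varepsilon_jh_j .
$$

Then $u_{j+1}=\cos\varphi_j\,f_l+\sin\varphi_j\,f_{l+1}$, including when $j+1=(l+1)^3$. Thus $h_j\perp u_{j+1}$ and

$$
u_j=\cos\beta_l\,u_{j+1}+\sin\beta_l\,h_j. \tag{5}
$$

*Stage $j$* is the finite list of vectors

$$
\eta=u_{j+1}+sh_j,\qquad s=\sin\beta_l,\ \ \sin\beta_l-\lambda\varepsilon_j,\ \ \sin\beta_l-2\lambda\varepsilon_j,\ \dots,
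$$

continued as long as $s\ge3r_j$. For large $l_0$ every stage is nonempty. Let $\{\eta_t\}_{t\ge0}$ be the concatenation of the stages.

**Lemma 4.** *If $l_0$ is large enough, the following hold for every $\eta_t$ in stage $j$, with implied constants depending only on $\lambda$.*

(i) *The vector $\eta_t$ is supported on $\{l,l+1\}$, both of these coordinates are at least $r_j$, and $1\le\|\eta_t\|\le2$.*

(ii) *$\langle\eta_t,g_j\rangle\ge3\varepsilon_{j+1}$, and $\langle\eta_t,g_k\rangle\le2\varepsilon_{j+1}$ for all $k\ne j$.*

(iii) *Stage $j$ has $O(1/\varepsilon_j)$ terms, and its first term is $u_j+O(l^{-4})$. If $\eta_t$ is its last term, then $\|\eta_{t+1}-\eta_t\|=O(l^{-4})$. Otherwise $\eta_{t+1}=\eta_t-\lambda g_j$.*

**Proof.** (i) We have $\|\eta_t\|^2=1+s^2$. The two coordinates satisfy

$$
\cos\varphi_j+s\sin\varphi_j\ge s,\qquad \sin\varphi_j-s\cos\varphi_j\ge\sin\beta_l\,(1-\cos\beta_l).
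$$

The last quantity has order $l^{-6}$, so it exceeds $r_j$.

(ii) First, $\langle\eta_t,g_j\rangle=s\varepsilon_j\ge3\varepsilon_{j+1}$. For $k>j$, use $\|g_k\|\le\varepsilon_{j+1}$ and (i).

Let $k<j$. By (5) and $0\le s\le\sin\beta_l$, the vector $\eta_t$ is a nonnegative combination of $u_j$ and $u_{j+1}$. It therefore suffices to show that $\langle u_i,h_k\rangle\le0$ for $i>k$. If $i\le(l(k)+1)^3$, this inner product equals $-\sin\big((i-k-1)\beta_{l(k)}\big)\le0$. For larger $i$, the vector $u_i$ is nonnegative and vanishes in the only positive coordinate of $h_k$.

(iii) The number of terms and the recursion follow from the definition. By (5), the first term is at distance $1-\cos\beta_l=O(l^{-4})$ from $u_j$. The last term is at distance less than $3r_j+\lambda\varepsilon_j=O(l^{-4})$ from $u_{j+1}$. □

## 3. Main Results

**Theorem 1.** *Let $\mathcal H$ be infinite dimensional. Let $\gamma_n^i=\gamma^i\in(0,1)$, where $\gamma^1,\dots,\gamma^m$ are not all equal, and let $\sum\alpha_n<\infty$. Then there are compact convex sets $C_1,\dots,C_m\subset\mathcal H$ and a point $x_0$ such that*

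1. *$\bigcap_iC_i=\{0\}$, and $\{C_i\}$ is boundedly Hölder regular with every exponent $\rho\in(0,1)$;*
2. *the sequence (1) converges weakly but has no strongly convergent subsequence;*
3. *$\liminf_n d(x_n,C_i)\ge1/2$ for every $i$.*

The construction uses a subspace and a thin wedge lying close to it. Two consecutive DR steps use opposite faces of the wedge and act as small rotations in opposite directions. When the relaxations differ, the faces can be given different slopes for which the rotations cancel. The space between the faces then lets us perturb one face by the vectors $g_j$ without affecting the projection onto the other. This perturbation drives the iterates along the spiral.

**Proof.** Choose $i\in\{2,\dots,m\}$ with $\gamma^{i-1}\ne\gamma^i$, and put

$$
\lambda=2\gamma^i,\qquad \mu=2\gamma^{i-1},\qquad \kappa=\lambda+\mu-\lambda\mu=1-(1-\lambda)(1-\mu)\in(0,2).
$$

By passing to a closed subspace, we may assume that $\mathcal H=\ell^2\times\ell^2\times\mathbb R$. Let $V=\ell^2\times\{0\}\times\{0\}$. We use the spiral of Lemma 4 with this $\lambda$. Implied constants depend only on $\lambda$ and $\mu$, and $l_0$ is taken sufficiently large. Inequalities between vectors of $\ell^2$ are coordinatewise.

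**Step 1. The sets.** Put

$$
d_l=2^{-(l+1)^6},\qquad \xi_l=\varepsilon_{l^3}/d_{l+1}=2^{(l+2)^6-2l^6}.
$$

For $l=l(j)\ge l_0$, with limits taken as $j\to\infty$, we have

$$
d_l^2\le\varepsilon_{j+1},\qquad \varepsilon_j\le d_{l+1}\xi_l\le d_l,\qquad \frac{d_l}{r_j}\to0,\qquad \frac{d_l}{\xi_l}\to0,\qquad \frac{\log\xi_l}{\log d_l}\to1. \tag{6}
$$

Define diagonal operators on $\ell^2$ by $Df_l=d_lf_l$, $A=\frac{\mu}{\mu-\lambda}D$ and $B=\frac{\lambda}{\mu-\lambda}D$. This is where $\lambda\neq\mu$ is used. They satisfy

$$
A-B=D,\qquad \lambda A=\mu B. \tag{7}
$$

For $\eta_t$ in stage $j$, put

$$
\begin{aligned}
a_t&=\xi_l(f_l+f_{l+1}), & z_t&=d_l/2,\\
b_t&=a_t-(1-\lambda)A\eta_t-B\eta_t, & \eta_t'&=\eta_t+(1-\lambda)(Aa_t+g_j)+Ba_t .
\end{aligned}
$$

The vectors $a_t,b_t,\eta_t,\eta_t'$ and $g_j$ are supported on $\{l,l+1\}$, where $A$ and $B$ have norm $O(d_l)$. Hence

$$
\|b_t-a_t\|=O(d_l),\qquad \|\eta_t'-\eta_t\|=O(d_l). \tag{8}
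$$

It follows from (6), (8) and Lemma 4(i) that

$$
b_t\ge0,\qquad \eta_t'\ge0,\qquad Da_t+g_j\ge0. \tag{9}
$$

Now define

$$
\begin{aligned}
p_t&=(a_t,\ Aa_t+g_j,\ \mu z_t), & v_t&=(-A\eta_t,\ \eta_t,\ -\kappa z_t), & X_t&=p_t+v_t,\\
q_t&=(b_t,\ Bb_t,\ \lambda z_t), & w_t&=(B\eta_t',\ -\eta_t',\ 0), & Y_t&=R_V(q_t+w_t),
\end{aligned}
$$

and

$$
K=\overline{\operatorname{conv}}\,\{0,\ p_t,\ q_t: t\ge0\},\qquad Q=\overline{\operatorname{conv}}\,\{0,\ P_V(p_t-v_t),\ P_VY_t:t\ge0\}\subset V .
$$

The generators with index $t$ have norm $O(\xi_l)$. Thus $K$ and $Q$ are closed convex hulls of null sequences, so they are compact. They lie in a ball of radius $O(\xi_{l_0})$ about the origin. Also,

$$
X_t=(0,\eta_t,0)+O(\xi_l),\qquad Y_t=(0,\eta_t,0)+O(\xi_l). \tag{10}
$$

Set $C_i=K$ and $C_k=Q$ for all $k\ne i$.

**Step 2. The error bound.** Let $\zeta(y)$ be the last coordinate of $y\in\mathcal H$, and fix $\rho\in(0,1)$. By the last relation in (6), there is a constant $c_\rho$ such that

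$$
\|y\|^{1/\rho}\le c_\rho\,\zeta(y)
$$

for every generator $y$ of $K$. By convexity and continuity this holds on all of $K$. Since $\zeta$ vanishes on $Q$, we get $K\cap Q=\{0\}$.

For any $x$, we have $\zeta(P_Kx)=\zeta(P_Kx-P_Qx)\le2\Delta(x)$. Therefore

$$
\|x\|\le\Delta(x)+\big(2c_\rho\Delta(x)\big)^\rho ,
$$

which proves assertion 1.

**Step 3. The projections.** We claim that

$$
P_K(p_t+v_t)=p_t,\qquad P_K(q_t+w_t)=q_t. \tag{11}
$$

It suffices to check (3) on the generators of $K$. For $y=(y_1,y_2,y_3)$,

$$
\langle v_t,y\rangle=\langle\eta_t,y_2-Ay_1\rangle-\kappa z_ty_3,\qquad \langle w_t,y\rangle=-\langle\eta_t',y_2-By_1\rangle .
$$

By Lemma 4(ii), (6) and $\kappa\mu<4$,

$$
\langle v_t,p_t\rangle=\langle\eta_t,g_j\rangle-\kappa\mu z_t^2\ge3\varepsilon_{j+1}-d_l^2\ge2\varepsilon_{j+1}.
$$

If $\eta_s$ is in stage $j$, then $p_s=p_t$. If it is in a stage $k\ne j$, then $\langle v_t,p_s\rangle\le\langle\eta_t,g_k\rangle\le2\varepsilon_{j+1}$. Moreover, $\langle v_t,q_s\rangle\le-\langle\eta_t,Db_s\rangle\le0$ for every $s$, and $\langle v_t,0\rangle=0$. This proves the first equality in (11).

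The functional $\langle w_t,\cdot\rangle$ vanishes at $0$ and at every $q_s$. For $\eta_s$ in stage $k$, its value at $p_s$ is $-\langle\eta_t',Da_s+g_k\rangle$, which is nonpositive by (9). This proves the second equality.

**Step 4. An approximate orbit.** Write $T_k=T_k^n$ and $S=T_m\cdots T_1$. Note that $P_Qx=P_Vx$ whenever $P_Vx\in Q$. From (4) and (11),

$$
\begin{aligned}
T_iX_t&=X_t-\lambda\,(-A\eta_t,\ Aa_t+g_j,\ \mu z_t)\\
&=(b_t+B\eta_t,\ \eta_t'-Ba_t,\ -\lambda z_t).
\end{aligned} \tag{12}
$$

Since $Y_t=(b_t+B\eta_t',\ \eta_t'-Bb_t,\ -\lambda z_t)$, estimate (8) gives

$$
\|T_iX_t-Y_t\|=O(d_l^2). \tag{13}
$$

Next, $P_QY_t=P_VY_t$ and $R_QY_t=q_t+w_t$. Using (4) and (11), then (8), (12) and (13), and finally (7), we obtain

$$
\begin{aligned}
T_{i-1}Y_t&=Y_t-\mu\,(B\eta_t',\ -Bb_t,\ -\lambda z_t)\\
&=X_t-\lambda(-A\eta_t,\ Aa_t+g_j,\ \mu z_t)-\mu(B\eta_t,\ -Ba_t,\ -\lambda z_t)+O(d_l^2)\\
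&=X_t-\lambda(0,g_j,0)+O(d_l^2).
\end{aligned}
$$

If $\eta_{t+1}$ is also in stage $j$, then $X_{t+1}=X_t+\lambda(Ag_j,-g_j,0)$, and so

$$
\|T_{i-1}Y_t-X_{t+1}\|=O(d_l^2).
$$

If $\eta_t$ is the last term of its stage, this norm is $O(l^{-4})$ by (10) and Lemma 4(iii).

The sum of these errors and those in (13) over stage $j$ is therefore

$$
O(d_l^2/\varepsilon_j)+O(l^{-4})=O(r_j)+O(l^{-4})=O(l^{-4}).
$$

There are $O(l^2)$ stages with a given $l$. Every factor of $S$ other than $T_{i-1}$ and $T_i$ fixes every $Y_t$, because $R_QR_QY_t=R_VR_VY_t=Y_t$. By nonexpansiveness,

$$
\sum_{t\ge0}\|SY_t-Y_{t+1}\|\le\sum_{t\ge0}\big(\|T_{i-1}Y_t-X_{t+1}\|+\|T_iX_{t+1}-Y_{t+1}\|\big)=O(1/l_0). \tag{14}
$$

**Step 5. The exact orbit.** Choose $n_0$ with $\sum_{n\ge n_0}\alpha_n\le1/24$. This choice does not depend on $l_0$. Put

$$
x_0=\prod_{n<n_0}(1-\alpha_n)^{-1}\,(0,f_{l_0},0).
$$

By (4), $S$ moves every point by $O(m\xi_{l_0})$. Hence $x_{n_0}=(0,f_{l_0},0)+O(mn_0\xi_{l_0})$. By (10) and Lemma 4(iii), $\|x_{n_0}-Y_0\|\to0$ as $l_0\to\infty$.

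Since $\|Y_t\|\le3$, we have

$$
\|x_{n_0+t+1}-Y_{t+1}\|\le\|x_{n_0+t}-Y_t\|+3\alpha_{n_0+t}+\|SY_t-Y_{t+1}\| .
$$

In view of (14), we can now fix $l_0$ so large that $\|x_{n_0+t}-Y_t\|\le1/4$ for all $t$, and that $K\cup Q$ lies in the ball of radius $1/4$ about the origin.

By (10) and Lemma 4(i), $Y_t\rightharpoonup0$ and $\liminf\|Y_t\|\ge1$. Thus every weak cluster point of $\{x_n\}$ has norm at most $1/4$, whereas $\liminf\|x_n\|\ge3/4$. No subsequence converges strongly, and assertion 3 holds. Finally, $S$ is averaged and fixes $0$, so $\{x_n\}$ converges weakly by Lemma 3. □

The next theorem shows that unequal parameters are essential in Theorem 1, and that the exponent $\rho=1$ cannot be reached. The parameters may now vary with $n$.

**Theorem 2.** *Let $\{x_n\}$ be generated by (1), with (2) and $\sum\alpha_n<\infty$. Assume one of the following:*

(a) *$\sum_n\max_{i,j}|\gamma_n^i-\gamma_n^j|^2<\infty$;*

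(b) *the family $\{C_i\}$ is boundedly linearly regular.*

*Then $x_n-P_{C_i}x_n$ converges strongly for every $i$. When $\alpha_n\equiv0$, its limit is $x_0-P_Mx_0$, where $M$ is the closed affine hull of $\bigcup_iC_i$. If in addition $\{C_i\}$ is boundedly regular, as it is in case (b), then $\{x_n\}$ converges strongly to a point $x^*$ with $P_{C_i}x^*\in C$ for all $i$.*

**Proof.** By Lemma 3 and the nonexpansiveness of $P_{C_i}$ and $I-P_{C_i}$, it suffices to treat $\alpha_n\equiv0$. After a translation, $0\in C$, so $M$ is a subspace. The component of $x_n$ in $M^\perp$ is constant and does not affect the projections. We may therefore assume that $M=\mathcal H$. We must show that $d(x_n,C_i)\to0$ for all $i$.

**Step 1. Notation and basic estimates.** Put $\lambda_n^i=2\gamma_n^i$ and $x_n^1=x_n$. For $i=1,\dots,m$, define

$$
\begin{aligned}
p_n^i&=P_{C_i}x_n^i, & v_n^i&=x_n^i-p_n^i,\\
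q_n^i&=P_{C_{i+1}}(p_n^i-v_n^i), & w_n^i&=p_n^i-v_n^i-q_n^i,\\
e_n^i&=p_n^i-q_n^i=v_n^i+w_n^i, & x_n^{i+1}&=x_n^i-\lambda_n^ie_n^i .
\end{aligned}
$$

Then $x_{n+1}=x_n^{m+1}$. Superscripts of $p,q,v,w$ are read modulo $m$, with $n$ unchanged. By (3),

$$
\langle v_n^i,p_n^i-y\rangle\ge0\quad(y\in C_i),\qquad \langle w_n^i,q_n^i-y\rangle\ge0\quad(y\in C_{i+1}). \tag{15}
$$

In particular, both terms of $\sigma_n^i=\langle v_n^i,p_n^i\rangle+\langle w_n^i,q_n^i\rangle$ are nonnegative. Direct expansion gives $\langle x_n^i,e_n^i\rangle=\|e_n^i\|^2+\sigma_n^i\ge0$, and hence

$$
\|x_n^{i+1}\|^2=\|x_n^i\|^2-\lambda_n^i(2-\lambda_n^i)\|e_n^i\|^2-2\lambda_n^i\sigma_n^i .
$$

All these vectors are therefore bounded. With $\sigma_n=\sum_i\sigma_n^i$ and $\epsilon_n=\max_i\|e_n^i\|$, we have

$$
\sum_n(\sigma_n+\epsilon_n^2)<\infty,\qquad \langle e_n^i,c\rangle\le\sigma_n\quad(c\in C). \tag{16}
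$$

From now on, implied constants are independent of the time indices. Write $p_n=p_n^1$ and $v_n=v_n^1$, and let $\delta_n$ be the diameter of $\{p_n^i,q_n^i:1\le i\le m\}$. Then

$$
\epsilon_n\le\delta_n,\qquad x_n^i=x_n+O(\epsilon_n),\qquad v_n^i=v_n+O(\delta_n),\qquad w_n^i=-v_n+O(\delta_n). \tag{17}
$$

Put $\lambda_n=\min_i\lambda_n^i$, $\theta_n^i=\lambda_n^i-\lambda_n\ge0$, $\theta_n=\sum_i\theta_n^i$ and $E_n=\sum_ie_n^i$. Thus

$$
x_n-x_{n+1}=\lambda_nE_n+\sum_i\theta_n^ie_n^i. \tag{18}
$$

In case (a), set $c_n=0$ and $\tau_n=\theta_n$. In case (b), set $c_n=P_Cp_n$ and $\tau_n=0$. In the latter case $\|p_n-c_n\|=O(\delta_n)$, because $d(p_n,C_i)\le\delta_n$. In both cases $c_n\in C$, $\sum\tau_n^2<\infty$, and, with $\omega_n=\delta_n+\tau_n$,

$$
\theta_n\|p_k-c_k\|=O(\omega_n+\omega_k)\qquad\text{for all }k,n. \tag{19}
$$

**Step 2. The series $\sum\omega_n^2$ converges, and $\lim\|v_n\|$ exists.** By (15) and (17),

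$$
\langle x_n-p_n^{i+1},q_n^i-p_n^{i+1}\rangle\le O(\epsilon_n\delta_n).
$$

Consequently,

$$
\begin{aligned}
\|q_n^i-p_n^{i+1}\|^2&\le\|x_n-q_n^i\|^2-\|x_n-p_n^{i+1}\|^2+O(\epsilon_n\delta_n)\\
&=\|x_n-p_n^i\|^2-\|x_n-p_n^{i+1}\|^2+2\langle v_n,e_n^i\rangle+O(\epsilon_n\delta_n).
\end{aligned}
$$

Sum over $i$ and use $\delta_n\le m\epsilon_n+\sum_i\|q_n^i-p_n^{i+1}\|$ to get

$$
\delta_n^2\le4m\langle v_n,E_n\rangle+O(\epsilon_n\delta_n). \tag{20}
$$

Write $v_n=x_n^i+(x_n-x_n^i)-c_n-(p_n-c_n)$. Since $\langle x_n^i,e_n^i\rangle\ge0$, relations (16), (17) and (19) yield

$$
-\theta_n^i\langle v_n,e_n^i\rangle\le O(\sigma_n+\epsilon_n\omega_n).
$$

Also,

$$
\|v_{n+1}\|^2\le\|x_{n+1}-p_n\|^2=\|v_n\|^2-2\langle v_n,x_n-x_{n+1}\rangle+O(\epsilon_n^2).
$$

Combining these two estimates with (18) and (20), we obtain

$$
\lambda_n\delta_n^2\le2m\big(\|v_n\|^2-\|v_{n+1}\|^2\big)+O(\sigma_n+\epsilon_n\delta_n+\epsilon_n\tau_n).
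$$

Since $\inf\lambda_n>0$, Young's inequality bounds the term $O(\epsilon_n\delta_n)$ by $\frac12\lambda_n\delta_n^2+O(\epsilon_n^2)$. The remaining errors are summable. Hence $\sum\delta_n^2<\infty$, and $\|v_n\|^2$ is nonincreasing up to summable errors. Both claims follow.

**Step 3. An inequality between two times.** For any $k$ and $n$, (15) gives

$$
\sum_i\big(\langle v_n^{i+1},q_k^i\rangle+\langle w_n^i,p_k^{i+1}\rangle\big)\le\sigma_n .
$$

Write each of the points $q_k^i,p_k^{i+1}$ as $p_k$ plus a vector of norm at most $\delta_k$. By (17), the left side equals $\langle E_n,p_k\rangle-\langle v_n,E_k\rangle+O(\delta_n\delta_k)$. Thus

$$
-\langle v_n,E_k\rangle\le\sigma_n-\langle E_n,p_k\rangle+O(\delta_n\delta_k). \tag{21}
$$

We need a similar bound for each $e_k^i$. By (17) and (15),

$$
\begin{aligned}
-\langle v_n,e_k^i\rangle&=\langle v_n^{i+1},q_k^i-c_k\rangle+\langle w_n^{i-1},p_k^i-c_k\rangle+O\big(\delta_n(\delta_k+\|p_k-c_k\|)\big)\\
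&\le\langle v_n^{i+1},p_n^{i+1}-c_k\rangle+\langle w_n^{i-1},q_n^{i-1}-c_k\rangle+O\big(\delta_n(\delta_k+\|p_k-c_k\|)\big).
\end{aligned}
$$

The $2m$ numbers $\langle v_n^h,p_n^h-c_k\rangle$ and $\langle w_n^h,q_n^h-c_k\rangle$, $1\le h\le m$, are nonnegative, and their sum is $\sigma_n-\langle E_n,c_k\rangle$. Using (19), we conclude that

$$
-\theta_k^i\langle v_n,e_k^i\rangle\le\theta_k^i\big(\sigma_n-\langle E_n,c_k\rangle\big)+O(\omega_n\omega_k). \tag{22}
$$

Put $\Lambda_k=\lambda_k+\theta_k$ and $y_k=(\lambda_kp_k+\theta_kc_k)/\Lambda_k\in C_1$. From (18), (21) and (22),

$$
\langle v_n,x_{k+1}-x_k\rangle\le-\Lambda_k\langle E_n,y_k\rangle+O(\sigma_n+\omega_n\omega_k).
$$

Furthermore, by (16), (19) and $\|y_k-c_k\|\le\|p_k-c_k\|$,

$$
\theta_n^i\langle e_n^i,y_k\rangle\le\theta_n^i\big(\sigma_n+\epsilon_n\|p_k-c_k\|\big)=O(\sigma_n+\omega_n^2+\omega_n\omega_k).
$$

Applying (18) at time $n$ now gives

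$$
\lambda_n\langle v_n,x_{k+1}-x_k\rangle\le\Lambda_k\langle x_{n+1}-x_n,y_k\rangle+O(\sigma_n+\omega_n^2+\omega_n\omega_k). \tag{23}
$$

**Step 4. Averaging.** For $n\ge1$ let

$$
s_n=\sum_{k<n}\Lambda_k,\qquad \bar y_n=\frac1{s_n}\sum_{k<n}\Lambda_ky_k\in C_1 .
$$

The ratio $s_n/n$ lies between two positive constants. Sum (23) over $k<n$, divide by $s_n$, and sum over $1\le n\le N$. The errors have a bounded sum, by (16), Step 2, Lemma 2 and the Cauchy–Schwarz inequality. Summation by parts then gives

$$
\begin{aligned}
\sum_{n=1}^N\frac{\lambda_n}{s_n}\langle v_n,x_n-x_0\rangle&\le\sum_{n=1}^N\langle x_{n+1}-x_n,\bar y_n\rangle+O(1)\\
&=-\sum_{n=1}^N\langle x_{n+1},\bar y_{n+1}-\bar y_n\rangle+O(1).
\end{aligned} \tag{24}
$$

We have $\bar y_{n+1}-\bar y_n=(\Lambda_n/s_n)(y_n-\bar y_{n+1})$. Also $y_n=p_n+O(\omega_n)$ by (19), and $x_{n+1}=x_n+O(\omega_n)$. Since $\bar y_{n+1}\in C_1$, relation (15) implies $\langle x_n-\bar y_{n+1},p_n-\bar y_{n+1}\rangle\ge0$. Therefore

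$$
\begin{aligned}
-\langle x_{n+1},\bar y_{n+1}-\bar y_n\rangle&\le-\langle\bar y_{n+1},\bar y_{n+1}-\bar y_n\rangle+O(\omega_n/n)\\
&\le\tfrac12\big(\|\bar y_n\|^2-\|\bar y_{n+1}\|^2\big)+O(\omega_n/n).
\end{aligned}
$$

As $\sum\omega_n/n<\infty$, the left side of (24) is bounded above independently of $N$.

**Step 5. Conclusion.** Fix $y\in C_i$. By (15) and (17),

$$
\langle v_n,y\rangle=\langle v_n^i,y\rangle+o(1)\le\sigma_n+o(1),\qquad -\langle v_n,y\rangle=\langle w_n^{i-1},y\rangle+o(1)\le\sigma_n+o(1).
$$

The sets span a dense subspace and $\{v_n\}$ is bounded, so $v_n\rightharpoonup0$. Since $\langle v_n,p_n\rangle\ge0$, it follows that

$$
\liminf_n\langle v_n,x_n-x_0\rangle\ge\lim_n\|v_n\|^2 .
$$

But $\sum\lambda_n/s_n=\infty$, so Step 4 forces $\lim\|v_n\|=0$. Hence $d(x_n,C_i)\le\|v_n\|+\delta_n\to0$.

If the family is boundedly regular, then $d(x_n,C)\to0$. The distance from $x_n$ to each point of $C$ is nonincreasing, so $\|x_{n+k}-x_n\|\le2d(x_n,C)$. Thus $\{x_n\}$ converges strongly to a point of $C$. Restoring the component in $M^\perp$ completes the proof. □

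**Remark 1.** *Step 2 is a quantitative form of the telescoping identity used at exact fixed points in ([8], Theorem 3.1) and ([12], Theorem 3). Step 3 uses the fact that each set is tested by two nearly opposite normal vectors. This plays the role that evenness plays in Bruck's strong convergence theorem for gradient flows [17], although the sets here need not be symmetric.*

## 4. Applications

We now apply these results to the hypothesis $\sum\alpha_n=\infty$ of Lemma 1.

### 4.1. Boundedly Regular Feasibility Problems

**Theorem 3.** *Let $\mathcal H$ be infinite dimensional and let $\gamma_n^i=\gamma^i\in(0,1)$. Suppose that $\{\alpha_n\}$ is either identically zero or a null sequence in $(0,1)$. The following are equivalent:*

(i) *The sequence (1) converges strongly for every boundedly regular family and every $x_0$.*

(ii) *The sequence (1) converges strongly for every $x_0$ and every family of compact convex sets that has a common point and is boundedly Hölder regular with all exponents in $(0,1)$.*

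(iii) *Either $\sum\alpha_n=\infty$ or $\gamma^1=\dots=\gamma^m$.*

**Proof.** Clearly (i) implies (ii). Theorem 1 shows that (ii) implies (iii). If (iii) holds, then (i) follows from Lemma 1 when $\sum\alpha_n=\infty$, and from Theorem 2(a) otherwise. □

**Remark 2.** *The failure of strong convergence noted in [9,12] comes from Hundal's example, whose sets are not boundedly regular. The failure in Theorem 1 has a different cause. On those same compact sets, cyclic projections converge strongly by [3], and so does the method of Borwein and Tam by Theorem 2.*

### 4.2. Boundedly Linearly Regular Feasibility Problems

By Theorem 2(b), the condition $\sum\alpha_n=\infty$ can be deleted from Lemma 1 for boundedly linearly regular families. For such families cyclic projections converge linearly [3]. In contrast, the unanchored scheme (1) admits no general rate.

**Theorem 4.** *Let $\{\varrho_n\}\subset(0,1]$ tend to zero. There are a compact convex set $Q\subset\ell^2$ and a point $x_0$ with the following property. If $C_1=\dots=C_m=Q$ and $\alpha_n\equiv0$, then for all parameters satisfying (2), the sequence (1) converges strongly to a point $x^*$ and $\|x_n-x^*\|\ge\varrho_n$ for every $n$.*

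**Proof.** Choose integers $0=n_0<n_1<\cdots$ such that $\varrho_n\le2^{-k}$ for $n\ge n_k$. Index the coordinates by $k\ge0$, and put

$$
t_k=\frac{2^{-k}}{4mn_{k+1}+1},\qquad Q=\{x:|x(k)|\le t_k\ \ \forall k\},\qquad x_0(k)=2^{1-k}.
$$

The family is boundedly linearly regular and $Q$ spans a dense subspace. By Theorem 2, $x_n\to x^*\in Q$. By (4), each factor changes the $k$th coordinate by at most $4t_k$. Hence, for $n_k\le n<n_{k+1}$,

$$
\|x_n-x^*\|\ge x_n(k)-t_k\ge2^{1-k}-(4mn+1)t_k\ge2^{-k}\ge\varrho_n .\qquad\square
$$

**Remark 3.** *In this example the fixed point set of each factor is $Q$, as one sees by applying Theorem 2 to a constant orbit. Each factor moves the $k$th basis vector by at most $4t_k\to0$, while that vector is at distance $1-t_k$ from $Q$. The factors are therefore not boundedly regular operators in the sense of [10]. Thus Theorem 2(b) covers problems to which the convergence theorems of [10] do not apply.*

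## 5. Concluding Remarks

For constant relaxation parameters and boundedly regular sets in an infinite dimensional Hilbert space, the condition $\sum\alpha_n=\infty$ in ([12], Theorem 3) can be dropped exactly when the parameters are equal. For unequal constant parameters, a linear error bound allows it to be dropped, whereas compactness together with Hölder error bounds of every smaller exponent does not.

Two questions remain open here. We do not know whether square summability in Theorem 2(a) is the best condition for parameters that become equal asymptotically. Nor do we know the exact threshold among error bounds that are weaker than linear but stronger than every Hölder bound with exponent below one.
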